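# Sharp lower bounds on individual sequence regret with variable learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract** Gofer and Mansour proved that a concave potential algorithm whose fixed learning rate guarantees $O(\sqrt Q)$ regret has $\Omega(\sqrt Q)$ anytime regret on every sequence with quadratic variation $Q$. They left variable learning rates open. We extend their lower bound to arbitrary data-dependent rates, and their trade-off to arbitrary non-increasing ones, with an unavoidable dependence on the initial rate. We then treat algorithms that have no advance bound on the variation. For every differentiable concave potential of bounded range, and every learning rate schedule driven by the variation $V_T$ in the potential's local norm, an $O(\sqrt{V_T})$ regret guarantee forces $\Omega(\sqrt{V_T})$ anytime regret on every sequence. Unless the potential is linear near the origin, we determine the trade-off between the two constants exactly. In particular, the anytime regret of AdaHedge is always at least $1/e$ times its cumulative mixability gap, and no larger constant works for all numbers of experts. For Randomized Weighted Majority with $N$ experts and a fixed rate, we improve the earlier trade-off by a factor of order $N$, which is optimal.

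**Keywords** Regret minimization · Online linear optimization · Regret lower bounds · Adaptive learning rates · Regularized Follow the Leader

## 1 Introduction

A worst-case regret bound need not describe what happens on a given loss sequence. Gofer and Mansour (2016) showed that for a large family of algorithms it does. These algorithms play $x_t=\nabla\Phi(\eta L_{t-1})$, where $\Phi$ is a concave potential, $L_{t-1}$ is the cumulative loss, and $\eta$ is a fixed learning rate. The family includes Regularized Follow the Leader (RFTL).

Their main theorem concerns the *anytime regret*, the largest regret over all prefixes of the sequence. Suppose that $\Phi$ is curved near the origin and that the regret is $O(\sqrt Q)$ whenever the quadratic variation is at most $Q$. Then the anytime regret is $\Omega(\sqrt Q)$ on every sequence with quadratic variation $\Theta(Q)$.

Tuning a fixed rate requires knowing $Q$, so adaptive algorithms lower their rate as they go. Each decrease contributes a negative term to the regret, and these terms can be as large as the positive ones. Gofer and Mansour (2016, Sect. 7.1.1) left open how to control them.

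We control them by the anytime regret itself. The negative term can grow quickly only when the cumulative loss is far from the origin, and moving it there creates regret. This gives a differential inequality, from which we derive two trade-offs.

The first contains the theorem of Gofer and Mansour. For any non-increasing rates, however they depend on the data, the anytime regret is
$$\Omega\Big(\min\Big\{1/\eta_1,\ \sum_t\eta_t\|l_t\|^2\Big\}\Big).$$
A regret guarantee of $O(\sqrt Q)$ then forces anytime regret $\Omega(\min\{1/\eta_1,\sqrt Q\})$ on every sequence with variation $\Theta(Q)$. The term $1/\eta_1$ cannot be removed. A sequence may move quickly to a region where the potential is nearly flat, and spend its variation there at almost no cost.

For algorithms that do not know $Q$, we therefore weight each loss by the curvature of the potential where it occurs. We call the result the *local variation* $V_T$. For Randomized Weighted Majority (RWM) it is essentially the cumulative variance that appears in second order regret bounds.

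Our second trade-off is stated in terms of $V_T$. Let $D$ be the range of the potential, which is $\ln N$ for RWM, and let the rate be any non-increasing function of the local variation so far. Suppose that the worst-case regret is asymptotically at most $(\gamma+1/\gamma)\sqrt{DV_T}$, where $\gamma\ge1$. Then the anytime regret on *every* sequence is asymptotically at least
$$\frac{e^{-\gamma^2}}{\gamma}\sqrt{DV_T}.$$
This bound needs no curvature assumption, and its constant does not depend on the dimension or on the potential. It is the best such constant. We also find the best constant for each individual potential that is not linear near the origin.

We apply these results to Online Gradient Descent (OGD), RWM and AdaHedge. For AdaHedge, the known second order upper bound turns out to match the anytime regret on every sequence, up to a factor of $2e$ and an additive $O(\ln N)$.

### 1.1 Related work

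We follow the framework of Gofer and Mansour (2016), and use their first and second order regret terms and their constants $\rho_1,\rho_2$. Guzmán et al. (2021) give best-case bounds for RFTL with time-varying regularizers. Their bounds concern the final regret and are negative for decreasing rates, for example $-O(\sqrt{T\ln N})$. We know of no earlier extension of the positive anytime bounds to variable rates.

The regret decomposition in Lemma 2 is standard; see, for example, Orabona and Pál (2018). Balsubramani (2026a, b) develops it as an exact identity for exponential weights, and analyzes the square root schedule in what he calls intrinsic time. For that potential, our $V_T$ is twice the intrinsic time. The new step here is to bound the negative term of the decomposition by the anytime regret.

Tuning by cumulative variance is due to Cesa-Bianchi et al. (2007). AdaHedge is due to de Rooij et al. (2014), and Orabona and Pál (2018) extend it to general regularizers. Our worst-case sequences combine oscillation near the origin with straight runs. Both ingredients appear in Gofer and Mansour (2016), and Gravin et al. (2017) combine them to obtain sharp worst-case bounds for multiplicative weights.

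### 1.2 Outline

Section 2 sets up notation, and Sect. 3 isolates the negative regret term. Section 4 proves the two trade-offs, and Sect. 5 applies them. Section 6 treats non-linear losses, and Sect. 7 discusses scope. The constructions of extremal sequences are in the Appendix.

## 2 Preliminaries

### 2.1 Regret minimization

Let $\mathcal K\subset\mathbb R^N$ be compact and convex, and let $h(z)=\min_{x\in\mathcal K}x\cdot z$. In round $t$ the algorithm plays $x_t\in\mathcal K$ and then sees a loss $l_t\in\mathbb R^N$. Put $L_t=l_1+\dots+l_t$ and $L_0=0$. The *regret* and the *anytime regret* are
$$R_t=\sum_{s=1}^t x_s\cdot l_s-h(L_t),\qquad M_T=\max_{0\le t\le T}R_t .$$
Since $R_1\ge0=R_0$, including $t=0$ does not affect the maximum.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for a fixed seminorm that is not identically zero. The *quadratic variation* is $Q_T=\sum_{t\le T}\|l_t\|^2$.

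### 2.2 Concave potentials

A *potential* is a concave, continuously differentiable function $\Phi:\mathbb R^N\to\mathbb R$ with $\Phi(0)=0$ and $\nabla\Phi(z)\in\mathcal K$ for all $z$. Our algorithms play
$$x_t=\nabla\Phi(\eta_tL_{t-1}).$$
A *rule* chooses $\eta_t>0$ as a function of $l_1,\dots,l_{t-1}$. It is *monotone* if $\eta_1\ge\eta_2\ge\cdots$ on every sequence. We call $\lambda_t=1/\eta_t$ the *temperature*. Define
$$F(z)=\Phi(z)-h(z),\qquad D=\sup_zF(z),$$
$$B(y,z)=\Phi(z)+\nabla\Phi(z)\cdot(y-z)-\Phi(y)\ge0,\qquad G(z)=B(0,z).$$
We call $D$ the *range* of the potential.

RFTL with a continuous, strongly convex regularizer $\mathcal R$, normalized to have minimum zero, has the potential $\Phi(z)=\min_{x\in\mathcal K}\{x\cdot z+\mathcal R(x)\}$ (Gofer and Mansour 2016, Theorem 3). In that case $G(z)=\mathcal R(\nabla\Phi(z))$ and $D\le\max\mathcal R<\infty$.

**Lemma 1** *Every potential has the following properties.*

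*(i) For each $z$, the function $f(s)=F(sz)$ is concave and non-decreasing on $[0,\infty)$, and $f(0)=0$.*

*(ii) We have $0\le G\le F$, and $G(sz)$ is non-decreasing in $s\ge0$. If $D<\infty$, then $\sup G=D$.*

*(iii) For $\lambda>0$, $\frac{d}{d\lambda}[\lambda F(z/\lambda)]=G(z/\lambda)$.*

*(iv) If $B(y,z)=0$, then $\nabla\Phi(y)=\nabla\Phi(z)$ and $G(y)=G(z)$.*

*(v) As $|y-z|\to0$, $B(y,z)=o(|y-z|)$ uniformly on bounded sets.*

*Proof* We have $f(s)=\Phi(sz)-sh(z)$ and $f'(s)=z\cdot\nabla\Phi(sz)-h(z)\ge0$, which gives (i). Also $G(sz)=f(s)-sf'(s)$, which gives (iii) and $G\le F$. For $s<s'$, concavity yields
$$G(s'z)-G(sz)\ge s\,(f'(s)-f'(s'))\ge0 .$$
If $f$ is bounded, then $sf'(s)\le2(f(s)-f(s/2))\to0$ as $s\to\infty$. This proves (ii).

In (iv), $y$ minimizes $B(\cdot,z)$, so the two gradients agree, and then $G(z)-G(y)=B(y,z)=0$. Part (v) follows from the uniform continuity of $\nabla\Phi$ on bounded sets. ∎

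### 2.3 Local variation

Put
$$d_t=\lambda_tB(\eta_tL_t,\eta_tL_{t-1}),\qquad S_T=\sum_{t\le T}d_t,\qquad V_T=\sum_{t\le T}2\lambda_td_t .$$
The sum $S_T$ is the second order regret term, known for RWM as the cumulative mixability gap. We call $V_T$ the *local variation*. If $\Phi$ is twice continuously differentiable, Taylor's theorem gives
$$V_T=-\sum_{t\le T}l_t^\top\nabla^2\Phi(z_t)\,l_t$$
for some points $z_t$ on the segments $[\eta_tL_{t-1},\eta_tL_t]$.

## 3 The negative regret term

Changes of temperature enter the regret through
$$P_t=\sum_{s=1}^{t-1}\big[\lambda_{s+1}F(\eta_{s+1}L_s)-\lambda_sF(\eta_sL_s)\big]=\sum_{s=1}^{t-1}\int_{\lambda_s}^{\lambda_{s+1}}G(L_s/\lambda)\,d\lambda .$$

**Lemma 2** *For every rule and every sequence,*
$$R_t=S_t+\lambda_tF(\eta_tL_t)-P_t. \tag{1}$$
*If the rule is monotone and $D<\infty$, then $0\le P_{t+1}-P_t\le D(\lambda_{t+1}-\lambda_t)$ and $R_t\le S_t+D\lambda_t$.*

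*Proof* By definition, $x_t\cdot l_t=d_t+\lambda_t\Phi(\eta_tL_t)-\lambda_t\Phi(\eta_tL_{t-1})$. Since $h$ is positively homogeneous,
$$R_t-R_{t-1}=d_t+\lambda_tF(\eta_tL_t)-\lambda_tF(\eta_tL_{t-1}).$$
Summing gives (1). The rest follows from $0\le G\le F\le D$. ∎

Raising the temperature cannot reduce the cost of a straight run away from the origin.

**Lemma 3** *Suppose that $L_\tau=0$, that the next $n$ losses all equal $\lambda y/n$ for some $\lambda>0$, and that the temperatures in these rounds are at least $\lambda$. Then $R_{\tau+n}\ge R_\tau+\lambda F(y)$.*

*Proof* Let $f(s)=F(sy)$. If $L_{t-1}=sy$ and $L_t=s'y$ with $s,s'\ge0$, then
$$R_t-R_{t-1}=(s'-s)f'(\eta_ts). \tag{2}$$
As $f'$ is non-increasing, $R_{\tau+n}-R_\tau\ge\frac\lambda n\sum_{k=0}^{n-1}f'(k/n)\ge\lambda f(1)$. ∎

We now bound the effect of $P_t$. Define
$$\theta_T=\sum_{t<T}(\eta_t-\eta_{t+1})_+,\qquad \rho_3=\inf_{z:\,G(z)>0}\frac{F(z)^2}{G(z)},\qquad \widehat M_T=\max_{1\le t\le T}\{S_t+\lambda_tF(\eta_tL_t)\}.$$
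Thus $\theta_T$ is the total decrease of the rate, and $\widehat M_T$ is the anytime regret with the negative term deleted. We use the convention $1/0=\infty$, and set $\theta_T/\rho_3=0$ whenever $\theta_T=0$.

**Lemma 4** *For every rule and every sequence,*
$$\frac1{M_T}\le\frac1{\widehat M_T}+\frac{\theta_T}{\rho_3}.$$
*If the rule is monotone, then also $P_T\le M_T\theta_T\lambda_T$.*

*Proof* Fix $m>M_T$ and let $Z_t=m+\sum_{s=1}^{t-1}(P_{s+1}-P_s)_+$. By (1),
$$Z_t\ge R_t+P_t=S_t+\lambda_tF(\eta_tL_t).$$
In particular, $Z_T\ge\widehat M_T$.

If $\lambda_{t+1}\le\lambda_t$, then $Z_{t+1}=Z_t$. Otherwise, interpolate between $Z_t$ and $Z_{t+1}$ by
$$Z(\lambda)=Z_t+\lambda F(L_t/\lambda)-\lambda_tF(L_t/\lambda_t),\qquad\lambda_t\le\lambda\le\lambda_{t+1}.$$
Then $F(L_t/\lambda)\le Z(\lambda)/\lambda$ and $Z'(\lambda)=G(L_t/\lambda)$. Hence
$$\rho_3Z'\le Z^2/\lambda^2\qquad\text{and}\qquad Z'\le Z/\lambda .$$

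The first inequality integrates to $1/Z_t-1/Z_{t+1}\le(\eta_t-\eta_{t+1})/\rho_3$. Summing gives $1/m\le1/Z_T+\theta_T/\rho_3$.

For a monotone rule, the second inequality shows that $Z_t/\lambda_t$ is non-increasing. Thus $m+P_T=Z_T\le m\eta_1\lambda_T$, that is, $P_T\le m\theta_T\lambda_T$. Both claims follow by letting $m\downarrow M_T$. ∎

## 4 Strictly positive anytime regret with variable learning rates

### 4.1 The trade-off for quadratic variation

Let $a>0$ be such that $\Phi$ is twice continuously differentiable on $\{\|z\|\le a\}$. Following Gofer and Mansour, put
$$\rho_1=\inf_{\|z\|\ge a}F(z),\qquad\rho_2=\inf_{\|z\|\le a,\ \|y\|=1}-y^\top\nabla^2\Phi(z)y .$$
Also let $\beta_y=-y^\top\nabla^2\Phi(0)y$ and $\beta=\sup_{\|y\|=1}\beta_y$.

**Theorem 1** *Assume that $\rho_1,\rho_2>0$, and write $H_T=\sum_{t\le T}\eta_t\|l_t\|^2$.*

*(i) For every rule and every sequence,*
$$\frac1{M_T}\le\max\Big\{\frac{\max_{t\le T}\eta_t}{\rho_1},\ \frac2{\rho_2H_T}\Big\}+\frac{\theta_T}{\rho_3}.$$

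*(ii) Suppose that a monotone rule has $R_T\le c\sqrt{Q'}$ on every sequence, of any length, with $Q_T\le Q'$. Then $D<\infty$, and on every such sequence,*
$$\frac1{M_T}\le\max\Big\{\frac{\eta_1}{\rho_1},\ \frac{2c\sqrt{Q'}}{\rho_2DQ_T}\Big\}+\frac{2\theta_T}{\rho_3}.$$

*(iii) If the rule in (ii) is a fixed rate, then on every such sequence,*
$$M_T\ge\frac{\min\{\rho_1\beta,\ \rho_2D\}}{2c}\cdot\frac{Q_T}{\sqrt{Q'}} .$$

*Proof* (i) Let $\bar\eta=\max_{t\le T}\eta_t$. If $\|L_t\|\le a/\bar\eta$ for all $t$, Taylor's theorem gives $d_t\ge\rho_2\eta_t\|l_t\|^2/2$, so $\widehat M_T\ge\rho_2H_T/2$. If instead $\|L_t\|>a/\bar\eta$ for some $t$, Lemma 1(iii) gives
$$\widehat M_T\ge\lambda_tF(\eta_tL_t)\ge F(\bar\eta L_t)/\bar\eta\ge\rho_1/\bar\eta .$$
Now apply Lemma 4.

(ii) We may assume that $Q_T>0$. Deleting final rounds with $\|l_t\|=0$ preserves $Q_T$ and increases neither $M_T$ nor $\theta_T$. So we may also assume that $Q_{T-1}<Q'$. We first show that
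$$D\lambda_T-P_T\le c\sqrt{Q'} . \tag{3}$$

Keep the first $T-1$ losses, which determine $\lambda_T$ and $P_T$, and continue with $n$ losses equal to $-L_{T-1}/n$. This reaches the origin at time $\tau=T-1+n$, where $R_\tau\ge-P_\tau$. For large $n$ we have $Q_\tau<Q'$.

Given any $y$, append the run of Lemma 3 with $\lambda=\lambda_\tau$, using enough steps to keep the variation below $Q'$. The guarantee gives $\lambda_\tau F(y)-P_\tau\le c\sqrt{Q'}$. Taking the supremum over $y$ shows that $D<\infty$ and $D\lambda_\tau-P_\tau\le c\sqrt{Q'}$. By Lemma 2, $D\lambda_t-P_t$ is non-decreasing in $t$, so (3) follows.

Return to the original sequence. The claim is vacuous if $\theta_T/\rho_3=\infty$. Otherwise $M_T>0$ by (i), and we put $\xi=M_T\theta_T/\rho_3$. The claim is immediate if $\xi\ge1/2$, so assume that $\xi<1/2$.

Since $F\le D$ and $\sup G=D$, we have $\rho_3\le D$. By (3) and Lemma 4,
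$$c\sqrt{Q'}\ge\lambda_T(D-M_T\theta_T)\ge\lambda_TD(1-\xi).$$
With $E=\rho_2DQ_T/(2c\sqrt{Q'})$, this gives $\rho_2H_T/2\ge\rho_2\eta_TQ_T/2\ge(1-\xi)E$. Part (i) now yields
$$M_T\ge(1-\xi)\min\{\rho_1/\eta_1,\ (1-\xi)E\}\ge(1-2\xi)\min\{\rho_1/\eta_1,\ E\},$$
which rearranges to the claim.

(iii) Let $\|y\|=1$ and $l_t=(-1)^{t+1}\sqrt{Q'/T}\,y$. For a fixed rate $\eta$ we have $R_T\ge S_T$, and $S_T\to\eta\beta_yQ'/2$ as $T\to\infty$. Hence $1/\eta\ge\beta\sqrt{Q'}/(2c)$. Substitute this in (ii), with $\theta_T=0$. ∎

For a fixed rate, part (i) is Theorem 5(i) of Gofer and Mansour. Part (iii) implies their Theorem 5(ii), whose numerator is $\rho_1\rho_2$, because $\beta\ge\rho_2$ and $D\ge\rho_1$. For decreasing rates we also need $\rho_3>0$.

**Lemma 5** *Suppose that $\rho_1>0$ and that $-y^\top\nabla^2\Phi(z)y\le\bar\beta\|y\|^2$ for all $y$ and all $\|z\|\le a$. Then $\rho_3\ge\min\{\rho_1,\ 2\rho_1^2/(a^2\bar\beta)\}$.*

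*Proof* Let $G(z)>0$. If $\|z\|\ge a$, then $F(z)^2/G(z)\ge F(z)\ge\rho_1$. Otherwise $G(z)\le\bar\beta\|z\|^2/2$ by Taylor's theorem, and $F(z)\ge\rho_1\|z\|/a$ by Lemma 1(i). ∎

When $\|\cdot\|$ is a norm, compactness provides a finite $\bar\beta$. The same holds in the best expert setting with $\|y\|=\max_iy_i-\min_iy_i$, because $y^\top\nabla^2\Phi(z)y$ is unchanged when a multiple of the all-one vector is added to $y$ or $z$ (Gofer and Mansour 2016, Lemma 4).

Thus $\rho_3>0$ for both classes of potentials treated in that paper. For them, part (ii) gives $M_T=\Omega(\min\{1/\eta_1,\sqrt{Q_T}\})$ whenever $Q_T=\Theta(Q')$.

The next proposition, proved in the Appendix, gives a matching upper bound for part (i).

**Proposition 1** *Let $\eta_t=\eta(Q_{t-1})$, where $\eta(\cdot)$ is positive, continuous and non-increasing. Let $\|y\|=1$ and $D_y=\sup_{s\ge0}F(sy)$. Then for every $Q>0$,*
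$$\inf\{M_T:\ Q_T=Q\}\le\min\Big\{\frac{D_y}{\eta(0)},\ \frac{\beta_y}2\int_0^Q\eta(q)\,dq\Big\}.$$

For these rules $H_T\ge\int_0^{Q_T}\eta$. So if $\rho_1,\rho_2,\rho_3>0$ and $D<\infty$, the least possible anytime regret at variation $Q$ is $\Theta(\min\{1/\eta(0),\int_0^Q\eta\})$. The implied constants depend on neither $Q$ nor $\eta(\cdot)$.

### 4.2 The exact trade-off for local variation

We now remove the dependence on $\eta_1$. In this subsection we assume only that $0<D<\infty$. For $u\ge0$ and $\alpha>0$, define
$$\psi(u)=\sup\{G(z):F(z)\le u\},\qquad\kappa(\alpha)=\exp\Big(-\int_0^D\frac{du}{\alpha+u-\psi(u)}\Big).$$
The function $\psi$ is non-decreasing, with $0\le\psi(u)\le u$ and $\psi(D)=D$. Hence $\kappa$ is continuous and
$$e^{-D/\alpha}\le\kappa(\alpha)\le1 .$$

To cover AdaHedge, the next theorem also allows $\lambda_t=0$. In that case $x_t$ minimizes $x\cdot L_{t-1}$ over $\mathcal K$, and we set $d_t=R_t-R_{t-1}=x_t\cdot L_t-h(L_t)\ge0$. Lemma 2 remains valid when $\lambda F(L/\lambda)$ is given its limiting value $0$ at $\lambda=0$.

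**Theorem 2** *Let $\alpha>0$ and $b\ge0$. On any sequence for which $\lambda_1\le\dots\le\lambda_T$ and $\alpha\lambda_t\le S_{t-1}+b$ for all $t\le T$,*
$$M_T+b\ \ge\ \kappa(\alpha)\,(S_T+b).$$

*Proof* We use the temperature as a clock. Put $\lambda_0=0$ and, for this proof only, $\lambda_{T+1}=(S_T+b)/\alpha\ge\lambda_T$. For $0\le t\le T$ and $\lambda\in[\lambda_t,\lambda_{t+1})$, let $L(\lambda)=L_t$. Define
$$P(\lambda)=\int_0^\lambda G(L(\mu)/\mu)\,d\mu\le D\lambda .$$
Lemmas 1(iii) and 2 show that for positive $\lambda\in[\lambda_t,\lambda_{t+1})$,
$$\lambda F(L_t/\lambda)=R_t-S_t+P(\lambda).$$
On this interval we also have $S_t\ge\alpha\lambda_{t+1}-b\ge\alpha\lambda-b$.

Fix $m>M_T+b$ and let
$$u(\lambda)=\frac{m+P(\lambda)}\lambda-\alpha .$$
Then $0\le F(L(\lambda)/\lambda)\le u(\lambda)$ on $(0,\lambda_{T+1})$. Hence, except at finitely many points, $P'\le\psi(u)$ and
$$\lambda u'=P'-u-\alpha\le-\big(\alpha+u-\psi(u)\big)<0. \tag{4}$$

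Let $\lambda_*=m/\alpha$. If $\lambda_*\ge\lambda_{T+1}$, then $m\ge S_T+b$. Otherwise $u(\lambda_*)=P(\lambda_*)/\lambda_*\le D$, so on $[\lambda_*,\lambda_{T+1}]$ the function $u$ decreases and stays in $[0,D]$. By (4) and a change of variables,
$$\ln\frac{S_T+b}m=\int_{\lambda_*}^{\lambda_{T+1}}\frac{d\lambda}\lambda\le\int_{\lambda_*}^{\lambda_{T+1}}\frac{-u'\,d\lambda}{\alpha+u-\psi(u)}\le\int_0^D\frac{du}{\alpha+u-\psi(u)} .$$
In both cases $m\ge\kappa(\alpha)(S_T+b)$. Let $m\downarrow M_T+b$. ∎

**Corollary 1** *Let $v_0>0$. If a monotone rule satisfies $\lambda_t\le\sqrt{(v_0+V_{t-1})/\alpha}$ for all $t\le T$, then*
$$M_T\ge\kappa(\alpha)\sqrt{\alpha V_T}-\sqrt{\alpha v_0}.$$

*Proof* For $t\le T$,
$$S_t=\sum_{s\le t}\frac{V_s-V_{s-1}}{2\lambda_s}\ge\sqrt\alpha\int_0^{V_t}\frac{dv}{2\sqrt{v_0+v}}=\sqrt{\alpha(v_0+V_t)}-\sqrt{\alpha v_0}.$$
Apply Theorem 2 with $b=\sqrt{\alpha v_0}$. ∎

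We next show that a regret guarantee forces the hypothesis of this corollary. A *schedule* is a non-decreasing function $\lambda:[0,\infty)\to(0,\infty)$, used through the rule $\lambda_t=\lambda(V_{t-1})$. It need not be continuous. Its worst-case and best-case constants are
$$\overline c=\limsup_{v\to\infty}\frac{\sup\{R_T:V_T\le v\}}{\sqrt{Dv}},\qquad\underline c=\liminf_{v\to\infty}\frac{\inf\{M_T:V_T\ge v\}}{\sqrt{Dv}} .$$
Here and in the rest of this subsection, sequences have arbitrary length and satisfy $|l_t|\le1$. The following two lemmas are proved in the Appendix.

**Lemma 6** *For every schedule and every $v>0$,*
$$\sup\{R_T:V_T\le v+2\}\ \ge\ D\lambda(v)+\int_0^v\frac{dw}{2\lambda(w)} .$$

**Lemma 7** *Suppose that $\Phi$ is not linear on any neighborhood of the origin. Fix a monotone rule and a prefix of length $\tau\ge0$ with $L_\tau=0$ and $\lambda_{\tau+1}>0$. Suppose that on all continuations and for all $t>\tau$,*
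$$\alpha(\lambda_{t+1}-\lambda_t)\le d_t\le\alpha(\lambda_{t+1}-\lambda_t)\frac{\lambda_{t+1}}{\lambda_t}. \tag{5}$$
*Then there is a constant $C$ such that for every $\Lambda>\lambda_{\tau+1}$, some continuation has $\lambda_{T+1}\ge\Lambda$ and $M_T\le\kappa(\alpha)\,\alpha\Lambda+C$.*

**Theorem 3** *Let $\Phi$ be any potential with $0<D<\infty$. Let $c\ge2$, and let $\gamma\ge1$ solve $\gamma+1/\gamma=c$.*

*(i) Every schedule has $\overline c\ge2$. Every schedule with $\overline c\le c$ has*
$$\underline c\ \ge\ \frac{\kappa(D/\gamma^2)}\gamma\ \ge\ \frac{e^{-\gamma^2}}\gamma .$$

*(ii) The schedule $\lambda(v)=\sqrt{1+\gamma^2v/D}$ has $\overline c=c$. If $\Phi$ is not linear on any neighborhood of the origin, it also has $\underline c=\kappa(D/\gamma^2)/\gamma$.*

*Proof* (i) Assume that $\overline c<\infty$, and let $g=\limsup_{v\to\infty}\lambda(v)\sqrt{D/v}$. Lemma 6 gives $g\le\overline c$. For any $g'>g$ we eventually have $\lambda(v)\le g'\sqrt{v/D}$, so
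$$\int_0^v\frac{dw}{2\lambda(w)}\ge\frac{\sqrt{Dv}}{g'}-O(1).$$
Lemma 6 now gives $g+1/g'\le\overline c$. Letting $g'\downarrow g$, we obtain $g>0$ and
$$g+1/g\le\overline c . \tag{6}$$
Thus $\overline c\ge2$, and $\overline c\le c$ implies $g\le\gamma$.

Take $\gamma'>\gamma$ and $\alpha=D/\gamma'^2$. There is a $v_0>0$ such that $\lambda(v)\le\sqrt{v/\alpha}$ for $v\ge v_0$. Hence $\lambda(v)\le\lambda(v_0+v)\le\sqrt{(v_0+v)/\alpha}$ for all $v\ge0$. Corollary 1 gives $\underline c\ge\kappa(D/\gamma'^2)/\gamma'$. Let $\gamma'\downarrow\gamma$.

(ii) Let $\alpha=D/\gamma^2$. Then $\lambda_{t+1}^2-\lambda_t^2=2\lambda_td_t/\alpha$, which implies (5). Since $|l_t|\le1$, we have $d_t\le\operatorname{diam}\mathcal K$. So each increment of the temperature is at most $k=\operatorname{diam}\mathcal K/\alpha$. As $\lambda_t\ge1$, we have $1/\lambda_t\le(1+k)/\lambda_{t+1}$, and therefore
$$S_T\le\alpha\sum_{t\le T}(\lambda_{t+1}-\lambda_t)\Big(1+\frac k{\lambda_t}\Big)\le\alpha\lambda_{T+1}+\alpha k(1+k)\ln\lambda_{T+1}.$$
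Together with $R_T\le S_T+D\lambda_T$, this gives $\overline c\le(\alpha+D)/\sqrt{\alpha D}=c$. Equality follows from (6).

Finally, apply Lemma 7 with $\tau=0$ and $\Lambda=\lambda(v)$. It produces a sequence with $V_T\ge v$ and $M_T\le\kappa(\alpha)\sqrt{\alpha v}+O(1)$. Hence $\underline c\le\kappa(\alpha)/\gamma$, and (i) gives equality. ∎

Theorem 2 also gives a bound in terms of the ordinary quadratic variation, for sequences that stay in the curved region.

**Corollary 2** *Let $\rho_2>0$ and $\eta_t=(1+Q_{t-1})^{-1/2}$. If $\|L_t\|\le a\sqrt{1+Q_{t-1}}$ for all $t\le T$, then*
$$M_T\ge\rho_2\big(\kappa(\rho_2)\sqrt{1+Q_T}-1\big).$$

*Proof* Both $\eta_tL_{t-1}$ and $\eta_tL_t$ have seminorm at most $a$, so $d_t\ge\rho_2\eta_t\|l_t\|^2/2$. Summing gives $S_t\ge\rho_2(\sqrt{1+Q_t}-1)$. Apply Theorem 2 with $\alpha=b=\rho_2$. ∎

## 5 Application to specific algorithms

### 5.1 Online Gradient Descent

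OGD with lazy projection is RFTL with $\mathcal R(x)=|x|^2/2$. Take $\|\cdot\|=|\cdot|$, and suppose that $\mathcal K$ contains the ball of radius $a$ about the origin. For $r=|z|\le a$ we have $\Phi(z)=-r^2/2$ and $F(z)\ge ar-r^2/2$. So $\rho_1\ge a^2/2$ and $\rho_2=1$, and Lemma 5 gives $\rho_3\ge a^2/2$. By Theorem 1(i), every monotone rule satisfies
$$M_T\ge\tfrac14\min\{a^2/\eta_1,\ H_T\}$$
on every sequence. When $\mathcal K$ equals the ball, this is tight within a factor of two for every rule in Proposition 1.

Now let $\mathcal K$ be the unit ball, so that $D=1/2$. The rule $\eta_t=(1+Q_{t-1})^{-1/2}$ shows that Theorem 1(ii) must depend on $\eta_1$. Indeed,
$$d_t\le\min\{\eta_t|l_t|^2/2,\ 2|l_t|\}\le3|l_t|^2/\sqrt{1+Q_t},$$
so $R_T\le7\sqrt{1+Q_T}$ on all sequences. Yet Proposition 1 gives sequences of arbitrarily large quadratic variation with $M_T\le1$.

The exact trade-off has a closed form on the unit ball. For $0\le r\le1$ we have $\psi(r-r^2/2)=r^2/2$. With $w=\sqrt{1+4\alpha}$,
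$$\kappa(\alpha)=\exp\Big(-\int_0^1\frac{(1-r)\,dr}{\alpha+r-r^2}\Big)=\Big(\frac{w-1}{w+1}\Big)^{1/w}.$$
Among schedules with the optimal worst-case constant $\overline c=2$, the least best-case constant is therefore $(2-\sqrt3)^{1/\sqrt3}\approx0.47$. Among those with $\overline c\le c$, it is asymptotic to $1/(2c^3)$ as $c\to\infty$.

### 5.2 Randomized Weighted Majority

Let $\mathcal K$ be the probability simplex on $N\ge2$ experts, and let $\Phi(z)=-\ln(\frac1N\sum_ie^{-z_i})$. Take $\|y\|=\max_iy_i-\min_iy_i$, so that $Q_T$ is the relative quadratic variation. With $p=\nabla\Phi(z)$,
$$F(z)=\ln(N\max_ip_i),\qquad G(z)=\sum_ip_i\ln(Np_i),\qquad D=\ln N .$$
Moreover, $-y^\top\nabla^2\Phi(z)y$ is the variance of the coordinates of $y$ under $p$.

**Lemma 8** *For RWM, $\rho_3\ge1/(2N)$ and*
$$\exp\Big(-\frac{\ln N}\alpha\Big)\le\kappa(\alpha)\le\exp\Big(-\frac{\ln N}{\alpha+\ln2}\Big).$$

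*Proof* Put $w_i=Np_i-1$ and $w=\max_iw_i=e^F-1$. The $w_i$ sum to zero, so they lie in $[-(N-1)w,w]$. Summing the inequalities $(w-w_i)(w_i+(N-1)w)\ge0$ gives $\sum_iw_i^2\le N(N-1)w^2$. Therefore
$$G\le\sum_ip_iw_i=\frac1N\sum_iw_i^2\le Nw^2 .$$
If $F\le1/4$, then $w^2\le2F^2$, so $F^2/G\ge1/(2N)$. Otherwise $F^2/G\ge F>1/4\ge1/(2N)$.

Next let $z$ have $k$ zero coordinates, and let the others tend to $+\infty$. Then $F(z)\le\ln(N/k)$ and $G(z)\to\ln(N/k)$. So $\psi(u)=u$ at the points $u=\ln(N/k)$, $1\le k\le N$. Consecutive points are at most $\ln2$ apart, and hence $0\le u-\psi(u)\le\ln2$ on $[0,D]$. ∎

It follows that $\kappa(D/\gamma^2)\to e^{-\gamma^2}$ as $N\to\infty$. So for every $c$, the constant $e^{-\gamma^2}/\gamma$ in Theorem 3 is the best one that holds for all potentials.

Gofer and Mansour (2016, Lemmas 7 and 9) show that $\rho_1=\ln\frac N{N-1+e^{-a}}$ and $\rho_2\ge\frac1{2(N-1)e^a+2}$. With $a=\ln2$, this gives $\rho_1\ge1/(2N)$ and $\rho_2\ge1/(4N)$. Taking $y$ to be the indicator of $\lfloor N/2\rfloor$ experts shows that $\beta\ge2/9$. Theorem 1 now gives the following.

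**Corollary 3** *For RWM:*

*(i) Every monotone rule has $M_T\ge\frac1{10N}\min\{1/\eta_1,H_T\}$ on every sequence.*

*(ii) If a fixed rate guarantees $R_T\le c\sqrt{Q'}$ whenever $Q_T\le Q'$, then $M_T\ge Q_T/(18cN\sqrt{Q'})$ on every such sequence.*

For every choice of $a$ we have $\rho_1\le1/(N-1)$ and $\rho_2\le(N-1)/N^2$. So the earlier trade-off gives at most $Q_T/(2cN^2\sqrt{Q'})$, and part (ii) gains a factor of order $N$.

Both parts are tight up to absolute constants. For (i), use Proposition 1 with the coordinate vector $y=e_1$, for which $D_y\le2/N$ and $\beta_y\le1/N$. For (ii), let $c\ge\sqrt{(\ln N)/2}$ and $\eta=4c/\sqrt{Q'}$. The guarantee holds because $R_T\le(\ln N)/\eta+\eta Q_T/8$. Proposition 1 shows that the infimum of $M_T$ at variation $Q'$ is at most $\sqrt{Q'}/(2cN)$.

### 5.3 AdaHedge

AdaHedge is RWM with $\lambda_t=S_{t-1}/\ln N$. At temperature zero it plays uniformly over the current leaders. Let $\sigma_t^2$ be the variance of the coordinates of $l_t$ under $x_t$, and let $W_T=\sum_{t\le T}\sigma_t^2$.

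**Theorem 4** *Let $\kappa_N=\kappa(\ln N)$, so that $\kappa_N\ge1/e$ and $\kappa_N\to1/e$ as $N\to\infty$. On every sequence, AdaHedge satisfies*
$$\kappa_NS_T\le M_T\le2S_T ,$$
*and for each $N$ the constant $\kappa_N$ is the best possible. If all losses lie in $[0,1]^N$, then*
$$\frac1e\sqrt{W_T\ln N}-\frac{\ln N}{2e}\ \le\ M_T\ \le\ 2\sqrt{W_T\ln N}+\frac43\ln N+2 .$$

*Proof* The two upper bounds, with $R_T$ in place of $M_T$, are Lemma 3 and Theorem 6 of de Rooij et al. (2014). They pass to $M_T$ because $S_T$ and $W_T$ are non-decreasing.

The first lower bound is Theorem 2 with $\alpha=\ln N$ and $b=0$. For its optimality, apply Lemma 7 after the prefix $e_1,-e_1$, which has $S_2\ge d_1=1/N>0$. Condition (5) holds with equality on the left. We obtain sequences with $S_T$ arbitrarily large and $M_T\le\kappa_NS_T+C$.

For the second lower bound, we claim that $\sigma_t^2\le(2\lambda_t+1)d_t$. Let $X$ be the loss in round $t$ of an expert drawn from $x_t$. If $\lambda_t=0$, then $d_t\ge\mathbb EX-\min X\ge\sigma_t^2$.

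Otherwise $d_t=\lambda_t\chi(\eta_t)$, where $\chi(s)=\ln\mathbb Ee^{-s(X-\mathbb EX)}$. Under the tilted law, $\chi''$ is the variance of $X$ and $-\chi'''$ is its third central moment. Since $X\in[0,1]$, we have $|\chi'''|\le\chi''$, and so $\chi''(s)\ge e^{-s}\sigma_t^2$. Integrating twice gives
$$\chi(\eta)\ge\sigma_t^2(e^{-\eta}-1+\eta)\ge\sigma_t^2\frac{\eta^2}{2+\eta},$$
where the last step is equivalent to $\tanh(\eta/2)\le\eta/2$. This proves the claim.

Summing the claim gives
$$W_T\ln N\le\sum_{t\le T}(2S_{t-1}+\ln N)d_t\le S_T^2+S_T\ln N\le\big(S_T+\tfrac12\ln N\big)^2 .$$
Combine this with $M_T\ge S_T/e$. ∎

## 6 Beyond linear losses

With the constant $e^{-D/\alpha}$, Theorem 2 does not need linear losses. Let $\ell_1,\ell_2,\dots$ be continuous functions on $\mathcal K$, and let $C_t=\ell_1+\dots+\ell_t$. The regret is now $R_t=\sum_{s\le t}\ell_s(x_s)-\min C_t$.

Let $\mathcal R:\mathcal K\to[0,D]$ be continuous with minimum zero, and let $x_t$ minimize $C_{t-1}+\lambda_t\mathcal R$. Define $S_T$ as the sum of the terms
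$$d_t=(C_t+\lambda_t\mathcal R)(x_t)-\min(C_t+\lambda_t\mathcal R)\ge0 .$$

**Theorem 5** *In this setting, the conditions on the temperatures in Theorem 2 imply that $M_T+b\ge e^{-D/\alpha}(S_T+b)$.*

*Proof* Let $\phi_t(\lambda)=\min(C_t+\lambda\mathcal R)-\min C_t$. Then $\phi_0\equiv0$ and
$$R_t-R_{t-1}=d_t+\phi_t(\lambda_t)-\phi_{t-1}(\lambda_t).$$
Each $\phi_t$ is concave, non-decreasing and $D$-Lipschitz, and vanishes at zero. Hence $\phi_t'(\lambda)\le\min\{\phi_t(\lambda)/\lambda,D\}$ almost everywhere.

The proof of Theorem 2 now applies with $\phi_t(\lambda)$ in place of $\lambda F(L_t/\lambda)$, with $\phi_t'(\lambda)$ in place of $G(L_t/\lambda)$, and with $\psi(u)=\min\{u,D\}$. Inequality (4) holds almost everywhere, which suffices because $u$ is locally Lipschitz. ∎

## 7 Scope and open questions

Theorem 1(i) holds for every rule, and Theorem 1(ii) for every monotone rule. Theorem 2 allows any dependence on the data, provided that the temperature is non-decreasing and does not outrun the second order term. Theorem 3 derives that condition from a regret guarantee, but only for rates that are functions of the local variation. Unlike $Q_T$, the local variation depends on the algorithm. The example in Sect. 5.1 shows that a bound growing with $Q_T$ alone already fails for a standard adaptive rate.

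All our algorithms apply the current rate to the entire cumulative loss. We do not treat restarts, mirror descent with variable step sizes, or bandit feedback.

## Appendix: Missing proofs

**Proof of Proposition 1** Let $f(s)=F(sy)$. First take $l_t=(-1)^{t+1}\varepsilon y$, where $T\varepsilon^2=Q$. Since $P_t\ge0$, Eq. (1) gives $M_T\le S_T+\varepsilon f'(0)$. As $T\to\infty$,
$$S_T=\frac12\sum_{t=1}^T\eta\big((t-1)\varepsilon^2\big)\,\varepsilon^2\,(\beta_y+o(1))\ \longrightarrow\ \frac{\beta_y}2\int_0^Q\eta(q)\,dq .$$

For the other bound, assume that $D_y<\infty$. Fix $s>0$ and $n>s^2/Q$. Use $n$ losses equal to $sy/n$, followed by the single loss $\sqrt{Q-s^2/n}\,y$. All rates are at least $\eta_*=\eta(s^2/n)$. By (2), the regret is non-decreasing and
$$M_T\le\frac sn\sum_{k=0}^{n-1}f'(\eta_*ks/n)+\sqrt Q\,f'(\eta_*s).$$
As $n\to\infty$, the right side tends to $f(\eta(0)s)/\eta(0)+\sqrt Q\,f'(\eta(0)s)$. As $s\to\infty$, this tends to $D_y/\eta(0)$. ∎

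**Proof of Lemma 6** Let $\Lambda=\lambda(v+2)$ and $\varepsilon>0$. Choose $y$ with $F(y)\ge D-\varepsilon$. Since $G$ is continuous, $G(0)=0$ and $\sup G=D>0$, we may also choose $z$ with $0<G(z)\le\varepsilon$.

A *loop* starts at the origin. If $\mu$ is the temperature of its first round, it consists of $n$ losses $\mu z/n$ followed by $n$ losses $-\mu z/n$. We perform complete loops until the local variation is at least $v$. We then finish with $n$ losses equal to $\lambda(v)y/n$.

Every loop has $\mu\le\Lambda$, and all rates are at most $1/\lambda(0)$. By Lemma 1(v), $d_t=o(1/n)$ uniformly in $t$. Fix $n$ so large that $|l_t|\le1$ and $2\Lambda d_t\le1/(2n)$ in every round. By induction on $t$, all temperatures are at most $\Lambda$, each loop and the final run add at most $1$ to the local variation, and $V_t\le v+2$.

There are only finitely many loops. Otherwise $V_t<v$ for all $t$, and the temperatures converge to some $\mu>0$. The sum of $d_t$ over the outward half of a loop then tends to
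$$\mu\sum_{k=1}^nB\big(kz/n,\ (k-1)z/n\big).$$
This is positive by Lemma 1(iv), because $G(z)\ne G(0)$. Hence $V_t\to\infty$, a contradiction.

Let $\tau$ be the end of the last loop. Since the schedule is non-decreasing and $V_\tau\ge v$,
$$S_\tau=\sum_{t\le\tau}\frac{V_t-V_{t-1}}{2\lambda(V_{t-1})}\ge\int_0^v\frac{dw}{2\lambda(w)} .$$
For $t\le\tau$ and $\lambda\ge\lambda_t$, the point $L_t/\lambda$ lies on the segment $[0,z]$. So $P_\tau\le\varepsilon\Lambda$ by Lemma 1(ii). Lemmas 2 and 3 give
$$R_{\tau+n}\ge S_\tau-\varepsilon\Lambda+\lambda(v)(D-\varepsilon).$$
Let $\varepsilon\to0$. ∎

**Proof of Lemma 7** We first design a piecewise linear target for the negative term, along which (4) is nearly an equality. We then realize it by a loss sequence.

*Step 1: the target.* Let $u_j=jD/n$ for $1\le j\le n$. If $G$ vanished on a ball about the origin, Lemma 1(iv) would make $\Phi$ linear there. Since $F$ is continuous and $F(0)=0$, it follows that $\psi(u_j)>0$. Choose points $z_j$ with
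$$F(z_j)\le u_j,\qquad g_j:=G(z_j)>\max\{0,\ \psi(u_j)-1/n\}.$$
Replace $z_j$ by the first point of the segment $[0,z_j]$ at which $G=g_j$. This does not increase $F$, and it ensures that $G(sz_j)<g_j$ for $0\le s<1$. By Lemma 1(iv),
$$B(z_j,sz_j)>0\qquad\text{for }0\le s<1. \tag{7}$$

Note that $g_j\le u_j$. Define $\Lambda=\mu_1>\dots>\mu_n>\mu_{n+1}=0$ and a number $m$ by
$$\mu_{j+1}(\alpha+u_{j+1}-g_j)=\mu_j(\alpha+u_j-g_j)\quad(1\le j<n),\qquad m=\mu_n(\alpha+D-g_n).$$
Let $\Pi$ be the continuous function with $\Pi(0)=0$ and slope $g_j$ on $[\mu_{j+1},\mu_j]$, extended linearly beyond $\Lambda$. We claim that
$$(\alpha+u_j)\lambda-\Pi(\lambda)\le m\qquad\text{for }\lambda\in[\mu_{j+1},\mu_j], \tag{8}$$
with equality at $\lambda=\mu_j$.

The left side increases on this interval, so it suffices to prove the equality. For $j=n$ it is the definition of $m$. If it holds for $j+1$, then the left side for $j$ equals $m-(u_{j+1}-u_j)\mu_{j+1}$ at $\mu_{j+1}$. Across the interval it grows by
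$$(\mu_j-\mu_{j+1})(\alpha+u_j-g_j)=(u_{j+1}-u_j)\mu_{j+1}.$$
This proves (8).

The recursion also gives
$$\ln\frac\Lambda{\mu_n}=\sum_{j<n}\int_{u_j}^{u_{j+1}}\frac{du}{\alpha+u-g_j}.$$
The integrands are at most $1/\alpha$. As $n\to\infty$, they converge to $1/(\alpha+u-\psi(u))$ at every continuity point of the monotone function $\psi$ in $(0,D)$. Also $g_n\to D$. By bounded convergence, $m\to\kappa(\alpha)\alpha\Lambda$. Fix $n$ with $m\le\kappa(\alpha)\alpha\Lambda+1$.

*Step 2: the sequence.* Let $\varepsilon>0$ be small. Asymptotic notation now refers to $\varepsilon\to0$, with $n$ and $\Lambda$ fixed, and is uniform in $t$.

Since $\lambda_t$ is determined before $l_t$, we may specify the losses by choosing points $y_t$ and setting $L_t=\lambda_ty_t$. Start from $y_\tau=0$. For $j=n,\dots,1$, skipping those $j$ with $\mu_j\le\lambda_{\tau+1}$, perform the following *stage* $j$.

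(a) Move $y_t$ from $0$ to $z_j$ in $\lceil|z_j|/\varepsilon\rceil$ equal steps.

(b) While the next temperature is below $\mu_j$, step to $z_j'=(1-\varepsilon/|z_j|)z_j$ and then back to $z_j$.

(c) Return to $0$ in $\lceil|z_j|/\varepsilon\rceil$ equal steps.

Put $r_t=\lambda_{t+1}/\lambda_t-1$ for $t>\tau$, and $r_\tau=0$. Condition (5) becomes
$$\alpha r_t\le B\Big(y_t,\frac{y_{t-1}}{1+r_{t-1}}\Big)\le\alpha r_t(1+r_t). \tag{9}$$
If $r_{t-1}\le\varepsilon$, the two arguments of $B$ are $O(\varepsilon)$ apart and lie in a fixed bounded set. Lemma 1(v) then gives $r_t=o(\varepsilon)$. By induction, this holds for all $t$ once $\varepsilon$ is small. Parts (a) and (c) take $O(1/\varepsilon)$ rounds in total, so together they multiply the temperature by only $1+o(1)$.

Each part (b) terminates. Otherwise the temperatures stay bounded, so $r_t\to0$. Applying (9) to the rounds that return to $z_j$ then gives $B(z_j,z_j')=0$, contrary to (7).

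The sequence therefore ends at some time $T$ with $\lambda_{T+1}\ge\Lambda$. Throughout stage $j$, the temperature lies in $[\mu_{j+1},\mu_j+o(1)]$. Moreover,
$$l_t=\lambda_t\Big(y_t-\frac{y_{t-1}}{1+r_{t-1}}\Big)=O(\varepsilon),$$
so $|l_t|\le1$ for small $\varepsilon$.

*Step 3: the regret.* Let $t$ be a round of stage $j$. We bound the three terms of (1). First, $y_t\in[0,z_j]$, so $F(y_t)\le u_j$. Second, (5) gives $S_t\le S_\tau+\alpha\lambda_t+o(1)$.

For the third term, consider the interval $[\lambda_{\tau+1},\lambda_t]$. Outside a subset of length $o(1)$, each $\lambda$ in it lies in $[\lambda_s,\lambda_{s+1}]\cap[\mu_{i+1},\mu_i]$ for a round $s$ in part (b) of some stage $i$. There $L_s/\lambda=z_i+O(\varepsilon)$, so $G(L_s/\lambda)=g_i+o(1)$. Elsewhere $G\ge0$. Hence
$$P_t\ge P_{\tau+1}+\Pi(\lambda_t)-\Pi(\lambda_{\tau+1})-o(1).$$

Since $L_\tau=0$, we have $S_\tau-P_{\tau+1}=R_\tau$. Also $\Pi(\lambda_{\tau+1})\le D\lambda_{\tau+1}$. By (1) and (8),
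$$R_t\le R_\tau+D\lambda_{\tau+1}+(\alpha+u_j)\lambda_t-\Pi(\lambda_t)+o(1)\le R_\tau+D\lambda_{\tau+1}+m+o(1).$$
For small $\varepsilon$, the lemma follows with $C=M_\tau+D\lambda_{\tau+1}+2$. ∎
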